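# From Adjusting Matrices to Solving for Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milli, Belli, and Hardt showed that the probability that a user values an item is determined by two inputs: the distribution of the user's behaviors, and the way one *anchor* behavior responds to value. Their proof inverts a matrix to reconstruct a latent distribution and then applies Bayes' rule. A shorter argument from the misclassification literature avoids the matrix but keeps both stages. We remove the reconstruction stage. The harmonic mean identity, with denominators cleared, is a single linear equation whose only unknown is the desired probability. This proves the theorem in one displayed line, under the original hypothesis and with no separate treatment of zero likelihoods.

## 1 Introduction

A recommender system records what users do, but it cannot record what they value. Milli, Belli, and Hardt [1] model value as a binary latent variable $V$. They propose to optimize $\mathbb P(V=1\mid A,\mathbf B)$, where the anchor $A$ is a piece of explicit feedback and $\mathbf B$ collects the remaining behaviors.

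Why can this objective be computed when $V$ is never seen? Their main theorem [1, Theorem 1] answers that $\mathbb P(A,\mathbf B)$ and $\mathbb P(A\mid V,\mathbf B)$ determine it, provided the anchor is sensitive to value. The proof goes through the latent distribution $\mathbb P(V,\mathbf B)$. Is that detour needed?

### 1.1 Our contributions

1. We prove the theorem at full strength from one scalar equation, without solving for $\mathbb P(V,\mathbf B)$ or $\mathbb P(V\mid\mathbf B)$. The proof relies on no cited result.

2. We derive both corollaries in [1], without Markov blankets and without the system of four equations used there.

3. We compare the proof with the shortest earlier argument we know. That argument is already brief, and our saving over it is one stage out of two.

### 1.2 Harmonic means and latent variables

The probability of an observation is the *arithmetic* mean of the likelihood under the *prior*. Earlier arguments start from this fact, so they solve for the prior and must then convert it into a posterior.

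When the likelihood is positive, the same probability is also the *harmonic* mean of the likelihood under the *posterior*. A posterior on two points has one free parameter, so this second fact determines it directly. Clearing denominators removes the need for positivity.

## 2 Related work

The proof in [1] uses the matrix adjustment method of epidemiology [2], following Pearl [3] and Kuroki and Pearl [4]. Halpern, Horng, and Sontag [5] recover latent distributions from anchors through similar linear systems.

For a binary variable, matrix adjustment reduces to the scalar correction of Rogan and Gladen [6]. A version with covariate-dependent error rates appears in work on label noise [7, Lemma 1]. That correction, followed by Bayes' rule, is the simplest earlier proof we know, and it is our benchmark in Section 5.

The harmonic mean identity is well known from the work of Newton and Raftery [8]; see also [9]. They use a posterior to compute an unknown marginal likelihood, and we use the identity in the opposite direction. Computing posterior quantities without recovering the prior is also an established idea. It goes back to the empirical Bayes formulas of Robbins and Tweedie [10], and Torres [11] gives a recent treatment. Our contribution is the observation that the cleared identity is, by itself, a complete proof of the theorem in [1].

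## 3 Identification from a single equation

Throughout, $V$ and $A$ are binary and $\mathbf B=(B_1,\dots,B_n)$ is a binary vector. A list of distributions *identifies* $\mathbb P(V\mid A,\mathbf B)$ if it determines $\mathbb P(V=1\mid A=a,\mathbf B=b)$ at every pair $(a,b)$ of positive probability.

*Notation.* Lowercase letters abbreviate events, so $\mathbb P(a,b)$ means $\mathbb P(A=a,\mathbf B=b)$. When the variables are the nodes of a directed acyclic graph (DAG), $\mathrm{Pa}(X)$ is the set of parents of $X$. We write $W$ for the subvector of $\mathbf B$ formed by the parents of $A$ other than $V$.

The following assumptions come from [1]. The theorem needs only the first.

**Assumption 1 (Value-sensitive).** For all $b$,
$$\mathbb P(A=1\mid V=0,b)\ne\mathbb P(A=1\mid V=1,b).$$

Taking complements gives the same inequality for $A=0$.

**Assumption 2 (No children).** No edge of the DAG leaves $A$.

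**Assumption 3 (One-sided conditional independence).** Whenever $\mathbb P(A=1,w)>0$,
$$\mathbb P(V=1\mid A=1,w)=\mathbb P(V=1\mid A=1).$$

### 3.1 Conditions for identification

**Theorem 1** ([1, Theorem 1]). *Under Assumption 1, $\mathbb P(V\mid A,\mathbf B)$ is identified by $\mathbb P(A,\mathbf B)$ and $\mathbb P(A\mid V,\mathbf B)$.*

*Proof.* Fix $(a,b)$ with $\mathbb P(a,b)>0$, and put $p=\mathbb P(V=1\mid a,b)$ and $q_v=\mathbb P(a\mid V=v,b)$. Since $\mathbb P(a,b)\,\mathbb P(v\mid a,b)=q_v\,\mathbb P(v,b)$,
$$
\mathbb P(a,b)\,\bigl[q_0\,p+q_1(1-p)\bigr]
=q_0q_1\bigl[\mathbb P(V=1,b)+\mathbb P(V=0,b)\bigr]
=q_0q_1\,\mathbb P(b).
\tag{1}
$$
Everything in the two outer expressions is given except $p$, whose coefficient $\mathbb P(a,b)(q_0-q_1)$ is nonzero by Assumption 1. ∎

The proof never divides by $q_0$ or $q_1$, so either may be zero. It also applies when $\mathbb P(v,b)=0$ and $q_v$ is simply the value specified by the model, because $\mathbb P(v,a,b)=q_v\,\mathbb P(v,b)$ still holds.

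The corollaries describe other inputs that supply $q_0$ and $q_1$. Call a distribution *Markov* for a DAG if it equals $\prod_X\mathbb P(X\mid\mathrm{Pa}(X))$.

**Corollary 1** ([1, Corollary 1]). *Suppose $\mathbb P(V,A,\mathbf B)$ is Markov for a DAG and Assumptions 1 and 2 hold. Then $\mathbb P(V\mid A,\mathbf B)$ is identified by $\mathbb P(A,\mathbf B)$ and $\mathbb P(A\mid\mathrm{Pa}(A))$.*

*Proof.* By Assumption 2, $A$ occurs only in its own factor, so
$$\mathbb P(V,A,\mathbf B)=\mathbb P(A\mid\mathrm{Pa}(A))\,g(V,\mathbf B)$$
for some function $g$. Summing over $A$ gives $g=\mathbb P(V,\mathbf B)$. Hence $\mathbb P(A\mid V,\mathbf B)=\mathbb P(A\mid\mathrm{Pa}(A))$, and Theorem 1 applies. ∎

**Corollary 2** ([1, Corollary 2]). *Suppose $\mathbb P(V,A,\mathbf B)$ is Markov for a DAG and Assumptions 1–3 hold. Then $\mathbb P(V\mid A,\mathbf B)$ is identified by $\mathbb P(V)$, $\mathbb P(A,\mathbf B)$, $\mathbb P(V=1\mid A=1)$, and $\mathbb P(W\mid V)$.*

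*Proof.* Fix $(a,b)$ of positive probability, and let $w$ be the value of $W$ in $b$. The inputs determine $\mathbb P(v,w)=\mathbb P(v)\,\mathbb P(w\mid v)$. If this is zero for some $v$, then $\mathbb P(v\mid a,b)=0$ and we are done.

Otherwise, the preceding proof shows that $\mathbb P(A=1\mid v,b)$ depends on $b$ only through $w$. Together with Assumption 3, this gives
$$
\mathbb P(A=1\mid v,b)
=\frac{\mathbb P(v,A=1,w)}{\mathbb P(v,w)}
=\frac{\mathbb P(v\mid A=1)\,\mathbb P(A=1,w)}{\mathbb P(v)\,\mathbb P(w\mid v)}.
\tag{2}
$$
Thus the inputs determine $q_0$ and $q_1$, and Equation 1 determines $p$. ∎

### 3.2 Formula for identification

Write $r=\mathbb P(a\mid b)$. Equation 1 and its solution are
$$
q_0\,p+q_1(1-p)=\frac{q_0q_1}{r},
\qquad
p=\frac{q_1\,(r-q_0)}{r\,(q_1-q_0)}.
\tag{3}
$$
If $q_0q_1>0$, dividing the first equation by $q_0q_1$ gives
$$\frac{p}{q_1}+\frac{1-p}{q_0}=\frac1r,$$
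which is the harmonic mean identity of Section 1.2.

## 4 Application to negative feedback

The Twitter study in [1] takes the "See less often" button as its anchor and sets $\mathbb P(V=1\mid A=1)=0$. A likelihood then vanishes, so clearing denominators matters in the motivating example.

Fix $b$ with $\mathbb P(b)>0$ and let $w$ be the corresponding value of $W$. Suppose that $\mathbb P(v,w)>0$ for both $v$, and put
$$s=\mathbb P(A=1\mid V=0,w),\qquad \rho=\mathbb P(A=1\mid b).$$
In the setting of Corollary 2, Equation 2 supplies $s$, and Assumption 1 says that $s>0$.

**The user gives feedback.** If $\rho>0$ and $a=1$, then $(q_0,q_1)=(s,0)$, and Equation 3 gives $p=0$.

**The user gives no feedback.** If $\rho<1$ and $a=0$, then $(q_0,q_1)=(1-s,1)$ and $r=1-\rho$. Equation 3 gives
$$
\mathbb P(V=1\mid A=0,b)=1-\frac{1-s}{s}\cdot\frac{\rho}{1-\rho}.
$$
The subtracted term is the weight that Elkan and Noto [12] assign to an unlabeled example in positive-unlabeled learning, with $V=0$ as the positive class.

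## 5 Assessing simplicity

We compare three proofs of Theorem 1 at a fixed pair $(a,b)$.

**Matrix adjustment.** The proof in [1] writes the law of total probability for both values of $A$. It checks that the resulting matrix is nonsingular, solves for $\mathbb P(V=0,b)$ and $\mathbb P(V=1,b)$, and substitutes into Bayes' rule.

**Scalar correction.** The argument based on [6, 7] introduces the auxiliary unknown $\pi=\mathbb P(V=1\mid b)$. It derives $r=q_0(1-\pi)+q_1\pi$ and solves for $\pi$. A second equation, Bayes' rule $p=q_1\pi/r$, then gives the target.

**Direct equation.** Our proof weights the two posterior probabilities so that the latent masses occur only through their sum, which is the observed quantity $\mathbb P(b)$. The only quantity it solves for is the target.

| Proof | Auxiliary unknowns solved for | Scalar equations solved | Stages |
|---|---|---|---|
| Matrix adjustment, then Bayes | 2 | 3 | 2 |
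| Scalar correction, then Bayes | 1 | 2 | 2 |
| Direct equation | 0 | 1 | 1 |

All three proofs rest on the sum and product rules, and they yield the same formula. Indeed, Equation 1 also follows by eliminating $\pi$ from the two equations of the scalar argument. The simplification is that it can be verified in one line without them. The gain over the scalar argument is therefore modest in length, and lies in removing the intermediate identification problem.

## 6 Summary

The identification theorem of Milli, Belli, and Hardt follows from one linear equation in the probability of value. Their sensitivity assumption says exactly that this equation has a nonzero coefficient. Their other two assumptions serve only to express the coefficients through inputs that a designer can specify.
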